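# Non singularity of the asymptotic Fisher information matrix in slowly mixing hidden Markov models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Douc (2005) showed, for a hidden chain whose transition density is bounded above and below, that the asymptotic Fisher information is invertible exactly when the information in some finite block of observations is. We extend this equivalence to aperiodic positive Harris chains and determine how much recurrence it requires. Let $\tau$ be the regeneration time. If the score of the hidden transition is in $L^q$, $2\le q\le\infty$, a moment of $\tau$ of order $\frac32+\frac1{2q-2}$ suffices, and no smaller order does. If the parameter enters only the emission law, $\mathbb E[\tau\log\log\tau]<\infty$ suffices, and no moment function of smaller order does.

*AMS classification codes:* Primary 62M09. Secondary 62B10, 60K05.

## 1 Introduction

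Hidden Markov models describe dependent data as noisy readings of an unobserved Markov chain. They are standard in signal processing, biology and econometrics; see Cappé, Moulines and Rydén (2005).

Asymptotic normality of the maximum likelihood estimator was established by Baum and Petrie (1966) for finite alphabets and by Bickel, Ritov and Rydén (1998) for a finite hidden space. Douc and Matias (2001) and Douc, Moulines and Rydén (2004) treated uniformly mixing chains on more general spaces. Such theorems require the invertibility of $I=\lim I_n/n$, where $I_n$ is the Fisher information of $n$ stationary observations.

The closest earlier work is Douc (2005), who reduced this requirement to the invertibility of a single $I_n$. His proof uses exponential forgetting by the conditional chain, which comes from two-sided bounds on the transition density. For finite models, Hayashi (2018) studies which perturbations of the parameter are invisible to first order, and Moss and Rousseau (2022, Proposition S3.4) deduce invertibility from rank conditions. Consistency is known for some much more slowly mixing chains (Douc, Roueff and Sim, 2015), so it is natural to ask how far Douc's criterion extends.

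One classical way to bound $I$ from below is to use the information in a sample mean; see Radaelli, Landi, Modi and Binder (2022). This works when sums of bounded statistics have variance $O(n)$, which is the case if the regeneration time $\tau$ has a second moment. Below that moment it breaks down. If the return time to an atom has tail $t^{-\alpha}$ with $1<\alpha<2$, even the number of visits to the atom has variance of order $n^{3-\alpha}$ (Feller, 1949).

We show that the criterion survives well into this long-range dependent regime, and we find where it stops. The answer depends on the score of the hidden transition.

| Transition score | Moment required |
|---|---|
| in $L^q$, $2\le q<\infty$ | $\mathbb E\,\tau^{3/2+1/(2q-2)}$ |
| bounded, as in Douc (2005) | $\mathbb E\,\tau^{3/2}$ |
| zero | $\mathbb E[\tau\log\log\tau]$ |

Only the case $q=2$ is within reach of the sample mean argument. Our proof replaces the sample mean by a sum that is clipped and recentred at every dyadic scale. It needs neither densities nor filter stability.

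Section 2 gives the assumptions. Section 3 states the criterion and its optimality, and derives the criterion from a technical proposition. That proposition is proved in Section 4, and the counterexamples are built in Section 5.

## 2 Model and assumptions

Let $\mathsf X$ and $\mathsf Y$ be standard Borel spaces and let $\theta^*$ be an interior point of $\Theta\subset\mathbb R^p$. Under $\mathbb P_\theta$, $(X_k)_{k\in\mathbb Z}$ is a stationary Markov chain on $\mathsf X$ with kernel $Q_\theta$ and marginal $\pi_\theta$. Given this chain, the observations $Y_k$ are independent with laws $G_\theta(X_k,\cdot)$. We omit the subscript when $\theta=\theta^*$, and write $Y_i^j=(Y_i,\dots,Y_j)$ and
$$\mathrm{LL}(t)=\log\log(t+e^e).$$
On $[0,\infty)$ this function is concave, increasing and at least $1$.

**Smoothness assumption.**

**(B1)** There are $\mathbb R^p$-valued functions $s,u,v$, with $s(X_0)$, $u(X_0,X_1)$ and $v(X_1,Y_1)$ square integrable, such that the following three quantities are $o(|h|)$ as $h\to0$:
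$$\|\pi_{\theta^*+h}-(1+h^Ts)\pi\|_{TV},$$
$$\int\pi(dx)\,\|Q_{\theta^*+h}(x,\cdot)-(1+h^Tu(x,\cdot))Q(x,\cdot)\|_{TV},$$
$$\int\pi(dx)\,\|G_{\theta^*+h}(x,\cdot)-(1+h^Tv(x,\cdot))G(x,\cdot)\|_{TV}.$$

Comparing total masses shows that $s$ is centred and that $u$ and $v$ are centred given their first argument. The law of $(X_0^n,Y_1^n)$ is then differentiable in total variation, and its score is the sum of the individual scores. To see this, append one kernel $K_h$ at a time. If $S$ is the score obtained so far, the cross term is at most $|h|\,\mathbb E[|S|\,\|K_h(X,\cdot)-K_0(X,\cdot)\|_{TV}]$, where $X$ is the current state. This is $o(|h|)$ by dominated convergence.

Hence every bounded function $F$ of $Y_1^n$ satisfies
$$\nabla_\theta\mathbb E_\theta F\big|_{\theta^*}=\mathbb E[FS_n],\qquad S_n=\mathbb E\Big[s(X_0)+\sum_{k=1}^n\{u(X_{k-1},X_k)+v(X_k,Y_k)\}\,\Big|\,Y_1^n\Big].\tag{1}$$
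The Fisher information of $Y_1^n$ is $I_n=\mathbb E[S_nS_n^T]$. It is nondecreasing in $n$ because $S_n=\mathbb E[S_{n+1}|Y_1^n]$. The summands in (1) are orthogonal, so $I_n/n$ is bounded.

**Recurrence assumption.**

**(B2)** The kernel $Q$ is aperiodic and positive Harris recurrent.

We use the following facts from Nummelin (1984). Under (B2) there are an integer $m\ge1$, a function $a:\mathsf X\to[0,1]$ with $\pi(a)>0$, and a probability $\lambda$ such that
$$Q^m(x,\cdot)\ge a(x)\lambda(\cdot).\tag{2}$$
Fix any such triple. The skeleton $(X_{km})$ can be generated as follows. Given the past and $X_{km}=x$, draw $d_k\sim\mathrm{Bernoulli}(a(x))$. Then draw $X_{(k+1)m}$ from $\lambda$ if $d_k=1$, and from $(Q^m(x,\cdot)-a(x)\lambda)/(1-a(x))$ otherwise.

The times at which $d_k=1$ form an aperiodic renewal process. We denote by $\tau$ a variable with its gap distribution, so that $\mathbb E\tau=1/\pi(a)$. On a countable space one may fix a state $o$ and take $m=1$, $a=\mathbf 1_{\{o\}}$, $\lambda=Q(o,\cdot)$. Then $\tau$ is the return time to $o$.

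**Comparison with Douc's assumptions.** Conditions (A1)–(A6) of Douc (2005) require densities $q_\theta,g_\theta$ that are twice continuously differentiable in $\theta$. They include the bounds $0<\sigma_-\le q_\theta\le\sigma_+<\infty$, bounded derivatives of $\log q_\theta$, and envelope conditions on $g_\theta$ and its derivatives. They give (2) with $m=1$ and $a$ constant, so $\tau$ is geometric.

They also give (B1), with $s$ and $u$ bounded. For $Q_\theta$ this is dominated convergence. For $\pi_\theta$ it follows from $\pi_\theta-\pi=\sum_{k\ge0}\pi_\theta(Q_\theta-Q)Q^k$. For $G_\theta$, the remainder has zero mass, and its negative part has density at most $2|h|\,g_{\theta^*}\sup_\theta|\nabla\log g_\theta|$, so dominated convergence applies again.

## 3 Main result

We start from the following known statement, which is not used in our proofs.

**Theorem 1** (Douc, 2005). *Under (A1)–(A6) of that paper, $I=\lim I_n/n$ is non singular if and only if some $I_n$ is non singular.*

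Put
$$r(q)=\frac32+\frac1{2q-2}\quad(2\le q<\infty),\qquad r(\infty)=\frac32 .$$

**Theorem 2.** *Assume (B1), (B2) and one of the following conditions:*

*(a) $u(X_0,X_1)\in L^q$ and $\mathbb E\,\tau^{r(q)}<\infty$, for some $q\in[2,\infty]$;*

*(b) $u=0$ and $\mathbb E[\tau\,\mathrm{LL}(\tau)]<\infty$.*

*Then, for every $\varphi\in\mathbb R^p$,*
$$\liminf_{n\to\infty}\frac{\varphi^TI_n\varphi}{n}>0\quad\Longleftrightarrow\quad\varphi^TI_n\varphi>0\ \text{ for some }n.\tag{3}$$
*Consequently every limit point $I$ of $(I_n/n)$ has kernel $\bigcap_n\ker I_n$, and $I$ is non singular if and only if some $I_n$ is non singular.*

Theorem 2 contains Theorem 1. We neither assume nor prove that $I_n/n$ converges, and whenever it does the theorem applies to its limit. For a given direction $\varphi$, the proof uses the conditions on $u$ only through $\varphi^Tu$. Thus the moment in (b) suffices for every direction that moves only the emission law.

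The moment conditions cannot be relaxed, even for countable chains.

**Theorem 3.** *There are models with $p=1$ and countable $\mathsf X$, satisfying (B1) and (B2), for which $I_1>0$ and $I_n/n\to0$. They can be chosen in either of the following ways, where $\tau$ is the return time to a state.*

*(a) Given $q\in[2,\infty]$, one can have $u\in L^q$ and*
$$\mathbb P(\tau>t)\asymp t^{-r(q)}\log^2t,\qquad I_n\asymp n^{r(q)-1}/\log^2n .$$
*In particular, $\tau$ has all moments of order less than $r(q)$.*

*(b) Given $\phi:\mathbb N\to[0,\infty)$ with $\phi(t)=o(t\,\mathrm{LL}(t))$, one can have $\mathbb E\phi(\tau)<\infty$, a hidden chain that does not depend on $\theta$, and*
$$Y_k=\theta+b(X_k)+\varepsilon_k,$$
*with $b$ a known function and $(\varepsilon_k)$ standard Gaussian white noise. Here the conclusion holds at every $\theta^*\in\mathbb R$.*

Theorem 2 rests on the next proposition. It replaces an additive statistic, whose variance may grow faster than $n$, by a statistic of variance $O(n)$ with almost the same sensitivity to $\theta$. Fix $\varphi$. For a bounded function $F$ of finitely many observations, set
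$$\Lambda(F)=\varphi^T\nabla_\theta\mathbb E_\theta F\big|_{\theta^*}.$$

**Proposition 1.** *Make the assumptions of Theorem 2. Let $f:\mathsf Y^{ml}\to[-\frac12,\frac12]$ be measurable, where $l\geq1$, and suppose that $\xi_k=f(Y_{(k-l)m+1}^{km})$ is centred. For every $\epsilon>0$ there are bounded functions $F_n$ of $(\xi_1,\dots,\xi_n)$, $n=2,4,8,\dots$, such that*
$$\sup_n\frac{\mathbb EF_n^2}{n}<\infty,\qquad\limsup_n\Big|\frac{\Lambda(F_n)}n-\Lambda(\xi_1)\Big|\le\epsilon .$$

*Proof of Theorem 2.* The implication from left to right in (3) is trivial. Suppose that $\varphi^TI_l\varphi>0$. Then $Z=\varphi^TS_{ml}$ is centred and not zero. The choice $f=\frac12(\mathbf 1\{Z>0\}-\mathbb P(Z>0))$ gives $\Lambda(\xi_1)=\frac12\mathbb EZ^+>0$.

Apply Proposition 1 with $\epsilon=\Lambda(\xi_1)/2$. The statistic $F_n$ depends on at most $m(n+l)$ consecutive observations. By (1) and the Cauchy–Schwarz inequality, there is $c>0$ such that
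$$\varphi^TI_{m(n+l)}\varphi\ge\frac{\Lambda(F_n)^2}{\mathbb EF_n^2}\ge cn$$
for all large powers of two $n$. Since $I_n$ is nondecreasing, (3) follows.

All these matrices are positive semidefinite, so (3) identifies the kernel of every limit point. Finally, the subspaces $\ker I_n$ decrease and are therefore eventually constant. ∎

## 4 Proof of Proposition 1

The construction depends on a clipping level $K\ge1$. Constants $C,c>0$ may depend on the model, $\varphi$ and $l$, but never on $K$ or on a time index.

**Regeneration and the score.** Take the stationary split chain $(X_{km},d_k)_{k\in\mathbb Z}$ and an independent i.i.d. uniform sequence $(U_k)$. Given the skeleton, the blocks $(X_{(k-1)m+1}^{km},Y_{(k-1)m+1}^{km})$ are independent, and the law of each depends only on the two adjacent skeleton states. We may therefore realise the $k$th block as a fixed measurable function of $(X_{(k-1)m},X_{km},U_k)$.

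Set $W_k=(X_{km},d_k,U_k)$ and $\mathcal G_k=\sigma(W_i:i\le k)$. The sequence $W$ is stationary and ergodic, and $\xi_k$ is a function of $W_{k-l},\dots,W_k$. On $\{d_t=1\}$, the conditional law of $(W_i)_{i>t}$ given $\mathcal G_t$ is a fixed law $P^t$. Define
$$T_k=\min\{i\ge k:d_i=1\},\quad\mathcal H_k=\mathcal G_{T_k},\quad\tau_k=T_k-T_{k-1},\quad R_k=T_k-k+1 .$$
If $d_{k-1}=0$, then $\tau_k=0$. If $d_{k-1}=1$, a cycle $\{k,\dots,k+\tau_k-1\}$ starts at $k$, and given $\mathcal H_{k-1}$ its length $\tau_k$ is distributed as $\tau$. Moreover,
$$\mathbb P(R_k=i)=\mathbb P(\tau\ge i)/\mathbb E\tau,\qquad i\ge1.\tag{4}$$

Write the score of the $k$th block as
$$\varphi^T\sum_{i=(k-1)m+1}^{km}\{u(X_{i-1},X_i)+v(X_i,Y_i)\}=\alpha_k+\gamma_k,$$
where $\alpha_k$ is its conditional expectation given $(X_{(k-1)m},X_{km})$. The terms in $v$ do not contribute to $\alpha_k$, and $\gamma_k$ integrates to zero in the variable $U_k$.

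Let $b_k=\mathbb E[\alpha_{k+1}|\mathcal G_k]$. Given $\mathcal G_{k-1}$ and $X_{km}$, the next skeleton state has law $Q^m(X_{km},\cdot)$, so $\mathbb E[b_k|\mathcal G_{k-1}]=0$. Hence
$$\beta_k=\alpha_k-b_{k-1}+b_k$$
is a stationary martingale difference sequence for $(\mathcal G_k)$. It lies in $L^q$ in case (a) and vanishes in case (b).

Define $(M_k)_{k\in\mathbb Z}$ by $M_0=0$ and $M_k-M_{k-1}=\beta_k$. By (1), every bounded function $F$ of $\xi_1,\dots,\xi_n$ satisfies
$$\Lambda(F)=\mathbb E\Big[F\Big(\sigma_n+\sum_{k=1}^n\gamma_k+M_n\Big)\Big],\qquad\sup_n\mathbb E\sigma_n^2<\infty,\tag{5}$$
where $\sigma_n=\varphi^Ts(X_{(1-l)m})+\sum_{k=2-l}^0(\alpha_k+\gamma_k)+b_0-b_n$. Finally, put
$$\Delta_k=\max_{T_{k-1}\le t\le T_k}|M_t-M_{T_{k-1}}| .$$
The sequence $(\tau_k,\Delta_k)$ is stationary. The moment conditions of Theorem 2 enter only through the following lemma.

**Lemma 1.** *We have $\mathbb E[\tau\,\mathrm{LL}(\tau)]<\infty$ and $\mathbb E[\tau_1\Delta_1]<\infty$.*

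*Proof.* Only the second claim, in case (a), needs an argument. The variable $\tau_1$ is a stopping time, and $\Delta_1=\max_{0\le t\le\tau_1}|M_t|$. The exponent conjugate to $r=r(q)$ is $r'=3-2/q\in[2,q]$. By Hölder's inequality it suffices to show $\Delta_1\in L^{r'}$. The Burkholder–Davis–Gundy inequality gives
$$\mathbb E\Delta_1^{r'}\le C\,\mathbb E\Big(\sum_{i=1}^{\tau_1}\beta_i^2\Big)^{r'/2}.$$
For $q=\infty$ this is at most $C\,\mathbb E\tau^{3/2}$.

For $q<\infty$, stationarity and a decomposition according to the last renewal before time $1$ give $\mathbb E\sum_{i=1}^{\tau_1}|\beta_i|^q=\mathbb E|\beta_1|^q$. Since $(\frac12-\frac1q)r'=r(1-r'/q)$, two applications of Hölder's inequality yield
$$\mathbb E\Delta_1^{r'}\le C\,\mathbb E\Big[\tau_1^{(1/2-1/q)r'}\Big(\sum_{i=1}^{\tau_1}|\beta_i|^q\Big)^{r'/q}\Big]\le C(\mathbb E\tau^r)^{1-r'/q}(\mathbb E|\beta_1|^q)^{r'/q}<\infty.\qquad∎$$

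The next lemma is a form of the classical coupling of renewal processes (Pitman, 1974).

**Lemma 2.** *For every integer $h\ge0$, the laws $P^t$ and $P^{t+h}$ can be coupled so that the two sequences agree at all times after $t+N_h$. Here $N_h\ge h$, the law of $N_h$ does not depend on $t$, and $\mathbb EN_h\le Ch$.*

*Proof.* Take $N_0=0$. For $h=1$, run the sequences independently until their first common renewal, and identically afterwards. If $\tau\equiv1$, this renewal occurs at $t+1$. Otherwise the two forward recurrence times are independent copies of an irreducible, aperiodic, positive recurrent countable chain, started from $0$ and $1$. The product chain is irreducible and has an invariant probability, so it reaches $(0,0)$ in finite mean time.

For general $h$, glue together the couplings of $P^{t+i}$ and $P^{t+i+1}$, $0\le i<h$. If $N^{(i)}$ are the corresponding copies of $N_1$, we can take $N_h=\max_i(i+N^{(i)})\le h+\sum_iN^{(i)}$. ∎

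**The clipped sums.** Set
$$\psi(t)=\sqrt{t\,\mathrm{LL}(t)},\qquad A_j=K\psi(2^j),\qquad\omega(t)=\min\{t,K\psi(t)\}.$$
The functions $\psi$ and $\omega$ are nondecreasing, while $\psi(t)/t$ and $\omega(t)/t$ are nonincreasing. Let $[z]_A=\max(-A,\min(z,A))$ be the clipping function of Huber (1964).

A dyadic interval of level $j$ is a set $(i2^j,(i+1)2^j]\cap\mathbb Z$. For $x\in[-\frac12,\frac12]^{\mathbb Z}$ put $F_{\{k\}}(x)=x_k$. If $B$ has level $j\ge1$ and halves $B',B''$, put
$$V_B(x)=F_{B'}(x)+F_{B''}(x),\qquad F_B(x)=[V_B(x)]_{A_j}-\mathbb E\big([V_B(\xi)]_{A_j}\big).$$
Both $F_B(\xi)$ and $V_B(\xi)$ are centred. The statistic of Proposition 1 will be $F_n=F_{(0,n]}(\xi)$, with $K$ large.

Call a site $k$ *good for $x$* if $|V_B(x)|\le A_j/2$ for every $j\ge1$, where $B$ is the dyadic interval of level $j$ containing $k$.

**Lemma 3.** *Let $x$ and $x'$ agree outside an interval $J$ of $t\ge1$ sites, and let $B$ be dyadic of level $j\ge1$.*

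*(i) The differences $|F_B(x)-F_B(x')|$ and $|V_B(x)-V_B(x')|$ are at most $t$, and at most $8\omega(t)$.*

*(ii) If $t\le K/2$ and every site of $J$ is good for $x$, then $F_B(x')-F_B(x)=\sum_{k\in B}(x'_k-x_k)$.*

*Proof.* (i) Clipping is 1-Lipschitz. So, for any $i\le j$, $|F_B(x)-F_B(x')|$ is at most the sum of the corresponding differences over the dyadic subintervals of level $i$. Taking $i=0$ gives the bound $|J\cap B|\le t$.

Next let $i=\min(j,\lceil\log_2t\rceil)$. At most two subintervals of level $i$ meet $J$, and each contributes at most $2A_i\le2K\psi(2t)\le4K\psi(t)$. The same argument applies to $V_B$, with $j-1$ in place of $j$.

(ii) Use induction on the level, the identity being clear at level $0$. If $B$ misses $J$, both sides vanish. Otherwise $|V_B(x)|\le A_j/2$, and by induction $V_B(x')-V_B(x)=\sum_{k\in B}(x'_k-x_k)$. This has modulus at most $t\le A_j/2$, so neither value is clipped. ∎

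**Technical bounds.** We now reveal the process one cycle at a time.

**Lemma 4.** *Let $\rho$ be either $\omega$ or the identity. Let $\Psi$ be a bounded function of the coordinates in $B=(t,t+n]$, with $\mathbb E\Psi(\xi)=0$. Suppose that changing the coordinates in any interval of $h$ sites changes $\Psi$ by at most $8\rho(h)$. Put $D_k=\mathbb E[\Psi(\xi)|\mathcal H_k]-\mathbb E[\Psi(\xi)|\mathcal H_{k-1}]$. Then*
$$\Psi(\xi)=\mathbb E[\Psi(\xi)|\mathcal H_t]+\sum_{k\in B}D_k,$$
$$|D_k|\le C\rho(\tau_k),\qquad\big|\mathbb E[\Psi(\xi)|\mathcal H_t]\big|\le C\rho(R_t\wedge n)+C\,\mathbb E\rho(R_0\wedge n).$$

*Proof.* The decomposition holds because $\Psi(\xi)$ is $\mathcal H_{t+n}$-measurable. For a path $w=(w_i)_{i\le e}$, let $\widehat\Psi(w)$ be the mean of $\Psi(\xi)$ when $w$ is continued with law $P^e$. By regeneration,
$$\mathbb E[\Psi(\xi)|\mathcal H_k]=\widehat\Psi\big((W_i)_{i\le T_k}\big).$$
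In particular $D_k=0$ when $\tau_k=0$.

On $\{\tau_k=h\}$ with $h\ge1$, we have $T_{k-1}=k-1$ and $T_k=k-1+h$. Lemma 2 provides, on an enlarged space, a sequence $W'$ equal to $W$ outside $[k,k+N)$. Given $\mathcal H_k$, the variable $N$ is distributed as $N_h$, and $(W'_i)_{i\ge k}$ has law $P^{k-1}$. If $\xi'$ is computed from $W'$, then on this event
$$D_k=\mathbb E[\Psi(\xi)-\Psi(\xi')\,|\,\mathcal H_k],\qquad\xi'=\xi\ \text{ outside }[k,k+N+l).\tag{6}$$
Since $\rho(z)\le\rho(h)(1+z/h)$, we get $|D_k|\le8\,\mathbb E\rho(N_h+l)\le C\rho(h)$.

For the last bound, fix a deterministic path $w^0$ ending at time $t$. Couple the continuations of $w^0$ and $(W_i)_{i\le T_t}$ by Lemma 2, with $h=R_t-1$. Within $B$, the resulting sequences $\xi$ can differ only on the first $(N_h+l)\wedge n$ sites. Therefore
$$\big|\mathbb E[\Psi(\xi)|\mathcal H_t]-\widehat\Psi(w^0)\big|\le C\rho(R_t\wedge n).$$
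Taking expectations gives $|\widehat\Psi(w^0)|\le C\,\mathbb E\rho(R_0\wedge n)$, and the claim follows. ∎

The next lemma explains the iterated logarithm. Its truncation step is adapted from de Acosta's (1983) proof of the Hartman–Wintner theorem.

**Lemma 5.** *As $K\to\infty$, $\ \eta(K):=\sup_k\mathbb P(k\text{ is not good for }\xi)\to0$.*

*Proof.* Fix $k$, and let $B_j=(t_j,t_j+2^j]$ be the dyadic interval of level $j$ containing $k$. At levels with $2^j\le K$, induction shows that there is no clipping or recentring, and $|V_{B_j}(\xi)|\le2^{j-1}\le A_j/2$. At the other levels, apply Lemma 4 to $V_{B_j}$ with $\rho=\omega$. We show that, with probability tending to one uniformly in $k$, both parts of the decomposition are at most $A_j/4$ at all these levels.

*The initial terms.* For $t\le2^j$ we have $\omega(t)\le A_j\sqrt{t2^{-j}}$. Hence
$$A_j^{-1}\big|\mathbb E[V_{B_j}(\xi)|\mathcal H_{t_j}]\big|\le C\sqrt{R_{t_j}2^{-j}}+C\,\mathbb E\sqrt{(R_02^{-j})\wedge1}.$$
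The last expectation tends to zero as $j\to\infty$. So there is $c>0$ such that, for large $K$ and $2^j>K$, the right side can exceed $1/4$ only if $R_{t_j}>c2^j$.

In that case, let $i$ be the start of the cycle containing $t_j$. Then $\tau_i>c2^j>cK$, and
$$0<k-i<2^j+\tau_i\le(1+1/c)\tau_i .$$
A union bound over $i$ shows that the probability that this happens for some $j$ is at most
$$\sum_{h\ge1}\mathbb P\big(\tau>cK,\ (1+1/c)\tau>h\big)\le(1+1/c)\,\mathbb E[\tau;\tau>cK]\longrightarrow0 .$$

*The martingale terms.* By Lemma 1 and dominated convergence,
$$\delta^2:=K^{-2}\,\mathbb E\omega(\tau)^2=\mathbb E\min\{\tau^2/K^2,\ \tau\,\mathrm{LL}(\tau)\}\longrightarrow0 .$$
Assume $\delta\le1$. Put $y_j=K\sqrt{2^j/\mathrm{LL}(2^j)}$, so that $y_jA_j=K^22^j$. Split the increments $D_i$ of $V_{B_j}$ as $D_i'+D_i''$, where $D'_i$ is $D_i\mathbf 1\{|D_i|\le\delta y_j\}$ minus its conditional expectation given $\mathcal H_{i-1}$.

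The inequality of Freedman (1975) bounds the probability that a martingale started at $0$ exceeds $z$ in modulus by $2\exp\{-z^2/(2V+2bz/3)\}$, when its increments are at most $b$ in modulus and its conditional variances sum to at most $V$. For the $D'_i$ we may take $b=2\delta y_j$ and $V=C\delta^2K^22^j$. Thus
$$\sum_j\mathbb P\Big(\Big|\sum_{i\in B_j}D_i'\Big|>\frac{A_j}8\Big)\le2\sum_{j\ge1}\big(\log(2^j+e^e)\big)^{-c/\delta}\longrightarrow0 .$$

For the remainder, let $Z=C\omega(\tau)$, with the constant of Lemma 4. Markov's inequality gives
$$\mathbb P\Big(\Big|\sum_{i\in B_j}D_i''\Big|>\frac{A_j}8\Big)\le\frac{16\cdot2^j}{A_j}\,\mathbb E[Z;Z>\delta y_j]=\frac{16y_j}{K^2}\,\mathbb E[Z;Z>\delta y_j].$$
Since $\mathrm{LL}(2t)\le\frac54\mathrm{LL}(t)$, the $y_j$ grow geometrically, and $\sum_jy_j\mathbf 1\{\delta y_j<Z\}\le CZ/\delta$. The sum of these probabilities over $j$ is therefore at most $C\,\mathbb EZ^2/(K^2\delta)\le C\delta$, which tends to zero. ∎

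**Proof of Proposition 1.** Apply Lemma 4 to $F_{(0,n]}$ with $\rho=\omega$. By orthogonality,
$$\mathbb EF_n^2\le C\,\mathbb E\omega(R_0\wedge n)^2+Cn\,\mathbb E\omega(\tau)^2\le CK^2n\big(\mathbb E\,\mathrm{LL}(R_0)+\mathbb E[\tau\,\mathrm{LL}(\tau)]\big).$$
The bracket is finite by (4) and Lemma 1. This proves the variance bound for every $K$.

Now put $\Psi_n=F_n-\sum_{k=1}^n\xi_k$. Stationarity under each $\mathbb P_\theta$ gives $\Lambda(\Psi_n)=\Lambda(F_n)-n\Lambda(\xi_1)$. By Lemma 3, changing $\xi$ on an interval of $t$ sites changes $\Psi_n$ by at most $2t$. It does not change $\Psi_n$ at all if $t\le K/2$ and all these sites are good. We bound the three contributions to $\Lambda(\Psi_n)$ in (5).

*The term $\sigma_n$.* The variance bound and the mean ergodic theorem give $\|\Psi_n\|_2=o(n)$. Hence $\mathbb E[\Psi_n\sigma_n]=o(n)$ for each $K$.

*The terms $\gamma_k$.* Let $\Psi_n^{(k)}$ be computed with $U_k$ replaced by $1/2$. This changes $\xi$ only on $[k,k+l]$, and integration in $U_k$ gives $\mathbb E[\Psi_n^{(k)}\gamma_k]=0$. For $K\ge2(l+1)$, it follows that
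$$|\mathbb E[\Psi_n\gamma_k]|=|\mathbb E[(\Psi_n-\Psi_n^{(k)})\gamma_k]|\le2(l+1)^{3/2}\|\gamma_1\|_2\sqrt{\eta(K)}.\tag{7}$$

*The term $M_n$.* Apply Lemma 4 to $\Psi_n$, with $\rho$ the identity. Optional stopping gives $\mathbb E[M_n|\mathcal H_k]=M_{T_k\wedge n}$ for $k\ge0$. With $\Delta^*=\max_{0\le t\le T_0}|M_t|$, we obtain
$$|\mathbb E[\Psi_nM_n]|\le C\,\mathbb E\big[\{R_0\wedge n+\mathbb E(R_0\wedge n)\}\Delta^*\big]+\sum_{k=1}^n\mathbb E[|D_k|\Delta_k].\tag{8}$$
If the cycle containing $0$ starts at $i$, then $\Delta^*\le2\Delta_i$. Hence
$$\mathbb E\Delta^*\le2\sum_{i\le0}\mathbb E[\Delta_i;\tau_i\ge1-i]=2\,\mathbb E[\tau_1\Delta_1]<\infty .$$
By dominated convergence, the first term on the right of (8) is $o(n)$.

For integers $h\ge1$ and $1\le t\le K/2$, formula (6) gives
$$\mathbb E[|D_k|;\tau_k=h]\le2\,\mathbb E[N_h+l;\,N_h+l>t]+2t^2\eta(K).$$
Indeed, when $N+l\le t$, the difference in (6) is at most $2t$, and it vanishes unless one of the sites $k,\dots,k+t-1$ is not good. We also know that $|D_k|\le C\tau_k$. So, for every integer $H\geq1$,
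$$\mathbb E[|D_k|\Delta_k]\le C\,\mathbb E[\tau_1\Delta_1;\,\tau_1\vee\Delta_1>H]+2H\sum_{h=1}^H\Big(\mathbb E[N_h+l;\,N_h+l>t]+t^2\eta(K)\Big).$$
The right side does not depend on $k$ or $n$. By Lemmas 1, 2 and 5, we can choose first $H$, then $t$, then $K$ so that both this bound and (7) are at most $\epsilon/2$. For this $K$, $\limsup_n|\Lambda(\Psi_n)|/n\le\epsilon$. ∎

## 5 Proof of Theorem 3

The notation of Section 4 is no longer in force.

**Part (a).** We construct a renewal process whose mean gap has derivative $1$ at $\theta^*=0$, although every gap probability has derivative $0$.

Let $\Theta=[-\frac18,\frac18]$ and $r=r(q)$. For $j\ge0$, put $L_j=2^j$ and $p_j=c(j+1)^2L_j^{-r}$, with $c$ chosen so that $\sum_jp_j=\frac12$. Divide the circle into $8\lceil\sqrt{L_j}\rceil$ equal arcs of angle $\vartheta_j$, and let $\mathbb T_j$ be the finite group of angles generated by $\vartheta_j$. Define $\kappa_j$ by
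$$\tfrac18\,p_j\kappa_jL_j\sin\vartheta_j\,(\cos\vartheta_j)^{L_j-1}=\frac3{2L_j}.\tag{9}$$
Then $\kappa_j\asymp L_j^{r-3/2}(j+1)^{-2}$. Set $\gamma_j(\theta)=\frac12\sin(2\kappa_j\theta)$.

*The chain.* From a state $o$, the chain follows a deterministic loop of length $3$ with probability $\frac14-\theta$, and one of length $4$ with probability $\frac14+\theta$. With probability $p_j$ it makes an excursion of type $j$, which has three phases.

1. Draw $Z_0$ uniformly in $\mathbb T_j$, then $\eta_1\sim\mathrm{Bernoulli}(\frac{1+\cos Z_0}2)$, and independently $\eta_3\sim\mathrm{Bernoulli}(\frac13)$. Wait for $L_j(\eta_1+\eta_3)$ time units. The state records $j$, the phase, $Z_0$ and the remaining waiting time.
2. Visit the states $(j,i,Z_i)$ for $0\le i\le L_j$, where the increments of $Z$ are independent and equal to $\pm\vartheta_j$ with probabilities $(1\pm\gamma_j(\theta))/2$.
3. Draw $\eta_2\sim\mathrm{Bernoulli}(\frac{1+\sin Z_{L_j}}2)$, wait for $L_j\eta_2$ time units, and return to $o$. The state records $j$, the phase and the remaining waiting time.

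Such an excursion has $\tau=2+L_j(1+\eta_1+\eta_2+\eta_3)$. On the states reachable from $o$, the chain is irreducible, aperiodic and positive recurrent. We observe $Y_k=\mathbf 1\{X_k=o\}$.

*Smoothness.* Each $Z_i$ is uniform for every $\theta$. So the expected number of visits to any state of type $j$, between two visits to $o$, does not depend on $\theta$. It follows that
$$\mu(\theta):=\mathbb E_\theta\tau=\mu+\theta,\qquad\text{where }\mu=\mu(0).$$
The ratio $\pi_\theta(x)/\pi(x)$ equals $\mu/\mu(\theta)$, multiplied by $1\mp4\theta$ on the two short loops. Hence $\pi_\theta$ satisfies (B1) with $s$ bounded.

On the steps of the random walk we have $|u|=\kappa_j$, and elsewhere $u$ is bounded. If $q=\infty$, the $\kappa_j$ are bounded. If $q<\infty$, the identity $1-r+q(r-\frac32)=0$ gives
$$\mathbb E|u|^q\le C+C\sum_jp_jL_j\kappa_j^q\le C+C\sum_j(j+1)^{2-2q}<\infty .$$
Since $|\gamma_j(\theta)|\le\kappa_j|\theta|$, the expansion of $Q_\theta$ in (B1) follows by dominated convergence.

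*The gap distribution.* A direct computation gives
$$c_j(\theta):=\mathrm{Cov}_\theta(\eta_1,\eta_2)=\tfrac14\mathbb E_\theta[\cos Z_0\sin Z_{L_j}]=\tfrac18\,\mathrm{Im}\big(\cos\vartheta_j+\mathrm i\,\gamma_j(\theta)\sin\vartheta_j\big)^{L_j}.$$
By (9), $p_jc_j'(0)=3/(2L_j)$. With $y=z^{L_j}$, the contribution of type $j$ to $\mathbb E_\theta z^{\tau-2}$ is
$$p_j\,y\,\frac{2+y}3\Big(\frac{(1+y)^2}4+c_j(\theta)(y-1)^2\Big).$$
Its derivative at $\theta=0$ is
$$\frac{y^4-3y^2+2y}{2L_j}=P_{j+1}(z)-P_j(z),\qquad P_j(z):=\frac{z^{2L_j}-z^{L_j}}{L_j}.$$
The two short loops contribute the derivative $z^2-z=P_0(z)$. Each power of $z$ involves only finitely many $j$, so the sum telescopes to zero coefficient by coefficient:
$$\partial_\theta\mathbb P_\theta(\tau=k)\big|_{\theta=0}=0\quad\text{for every }k.\tag{10}$$

*The information.* A word of length $n$ with ones at $t_1<\dots<t_k$, $k\ge1$, has probability
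$$\mu(\theta)^{-1}\,\mathbb P_\theta(\tau\ge t_1)\,\mathbb P_\theta(\tau>n-t_k)\prod_{i<k}\mathbb P_\theta(\tau=t_{i+1}-t_i).$$
Each tail probability is one minus a finite sum of gap probabilities. By (10), the score of the word is therefore $-1/\mu$.

The zero word has probability $z_n=\mathbb E(\tau-n)^+/\mu$. Since the score is centred, its value on that word is $(1-z_n)/(\mu z_n)$. Thus
$$I_n=\frac{1-z_n}{\mu^2z_n}>0 .$$
The choice of $p_j$ gives $\mathbb P(\tau>t)\asymp t^{-r}\log^2t$ and $z_n\asymp n^{1-r}\log^2n$. Hence $I_n\asymp n^{r-1}/\log^2n=o(n)$. ∎

**Part (b).** The hidden signal is a discrete infinite source Poisson process; see Faÿ, Roueff and Soulier (2005) for this class. The amplitudes are suggested by the sparse normal mean problem, in which a contamination of probability $w$ can remove a fraction of order $w\log(1/w)$ of the Fisher information (Bickel, 1983). We accumulate such losses over many time scales.

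Let $C_\epsilon=\sup_{t\ge1}(\phi(t)/t-\epsilon\,\mathrm{LL}(t))^+$ and
$$h(t)=1+\inf_{\epsilon>0}\{C_\epsilon+\epsilon\,\mathrm{LL}(t)\}.$$
The function $h\ge1$ is concave and nondecreasing, hence subadditive. Moreover $\phi(t)\le t\,h(t)$ and $h=o(\mathrm{LL})$. As $\mathrm{LL}(16^N)\sim\log N$, we can choose integers $N_g\ge2$, $g\ge1$, with
$$N_{g+1}\ge2N_g,\qquad g\,h(16^{N_g})\le2^{-g}\log N_g .$$
The *levels* are the integers $j$ with $N_g<j\le2N_g$ for some $g$. For such $j$, put
$$L_j=4^j,\qquad w_j=\frac g{N_g\log N_g},\qquad p_j=\frac{w_j}{L_j},\qquad\delta_j=\Big(\frac{\log N_g}{2L_j}\Big)^{1/2}.$$
Then $\sum_jw_j\le\sum_jw_jh(L_j)\le1$.

*The chain.* Let $\zeta_{j,t}$, $t\in\mathbb Z$, be independent Poisson variables with means $p_j$. Regard $\zeta_{j,t}$ as a number of copies of the interval $B_{j,t}=\{t,\dots,t+L_j-1\}$. Put
$$X_k=(\zeta_{j,k-i})_{j,\ 0\le i<L_j},\qquad b(X_k)=\sum_j\delta_j\sum_{0\le i<L_j}\zeta_{j,k-i}.$$
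The number of intervals covering a site is Poisson with mean at most $1$. So $X$ is a stationary Markov chain on the countable set of finitely supported arrays. Every state communicates with the zero array $o$, and $Q(o,o)>0$. Thus (B2) holds.

For $Y_k=\theta+b(X_k)+\varepsilon_k$, condition (B1) holds with $s=u=0$ and $v(X_k,Y_k)=\varepsilon_k$. Also $I_1>0$, because $\partial_\theta\mathbb E_\theta\arctan Y_1>0$.

*The return time.* Let $T=\min\{k\ge0:X_k=o\}$. Set $t_{-1}=-\infty$ and $t_0=0$. Let $t_{i+1}$ be the first site $\ge t_i$ that is not covered by an interval starting at or before $t_i$. As soon as $t_{i+1}=t_i$, the sequence becomes constant and equal to $T$.

Condition on the intervals starting at or before $t_{i-1}$, which determine $t_i$. The intervals covering $t_i$ all start in $(t_{i-1},t_i]$. Their numbers at the different levels are therefore conditionally independent Poisson variables, with means at most $w_j$. It follows that $\mathbb P(t_i>t_{i-1})\le(1-e^{-1})^i$. By subadditivity,
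$$\mathbb Eh(T)\le h(0)+\sum_{i\ge0}(1-e^{-1})^i\sum_jw_jh(L_j)<\infty .$$
Now $\mathbb P(T=k)=\mathbb P(\tau>k)/\mathbb E\tau$, and concavity gives $\sum_{k<\tau}h(k)\ge(\tau-1)h(\tau)/2$. Hence $\mathbb E\phi(\tau)\le\mathbb E[\tau h(\tau)]<\infty$.

*The information.* By (1), $S_n=\mathbb E[\sum_{k=1}^n\varepsilon_k\,|\,Y_1^n]$. Consequently
$$I_n\le\mathbb E\Big(\sum_{k=1}^n\varepsilon_k-H\Big)^2\quad\text{whenever }H\in L^2\text{ and }\mathbb E[H|Y_1^n]=0.\tag{11}$$
Put $e_{j,t}=\sum_{k\in B_{j,t}}\varepsilon_k$ and $E_{j,t}=\exp(\delta_je_{j,t}-\delta_j^2L_j/2)$. For bounded $F$, the Gaussian shift formula and the Poisson identity $\mathbb E[\zeta f(\zeta)]=\mathbb E\zeta\cdot\mathbb Ef(\zeta+1)$ give
$$\mathbb E[F(Y)E_{j,t}]=\mathbb EF(Y+\delta_j\mathbf 1_{B_{j,t}})=\mathbb E[F(Y)\zeta_{j,t}/p_j].$$
Fix $g$, and write $N=N_g$ and $\ell=\frac12\log N$. In (11) we may thus take
$$H=\frac1N\sum_{N<j\le2N}\frac1{\delta_jL_j}\sum_{t=1}^n\Big(E_{j,t}-\frac{\zeta_{j,t}}{p_j}\Big).$$
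Split $H=H_1+H_2+H_3$ according to
$$E_{j,t}-\frac{\zeta_{j,t}}{p_j}=\delta_je_{j,t}+\Big(1-\frac{\zeta_{j,t}}{p_j}\Big)+\rho_{j,t},\qquad\rho_{j,t}:=E_{j,t}-1-\delta_je_{j,t}.$$

The difference $H_1-\sum_{k=1}^n\varepsilon_k$ involves only sites within distance $16^N$ of the endpoints, so it is bounded in $L^2$ as $n\to\infty$. By independence,
$$\mathbb EH_2^2=\frac n{N^2}\sum_{N<j\le2N}\frac1{\ell w_j}=\frac{2n}g .$$

For $H_3$ we have $\mathbb E[\rho_{i,t}\rho_{j,t'}]=e^x-1-x$, where
$$x=\delta_i\delta_j|B_{i,t}\cap B_{j,t'}|\le\ell\,2^{-|i-j|}.$$
By convexity, $0\le e^x-1-x\le x(e^x-1)\le x\,2^{-|i-j|}e^\ell$. For fixed $t$, the sum of $x$ over $t'\in\mathbb Z$ is $\delta_i\delta_jL_iL_j$. Therefore
$$\mathbb EH_3^2\le\frac{ne^\ell}{N^2}\sum_{N<i,j\le2N}2^{-|i-j|}\le\frac{3n}{\sqrt N}.$$

The variables $H_2$ and $H_3$ are independent and centred, so (11) gives
$$\limsup_{n\to\infty}\frac{I_n}n\le\frac2g+\frac3{\sqrt{N_g}} .$$
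Letting $g\to\infty$ shows that $I_n/n\to0$. ∎
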